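# Cross-validation for the Ranks of a Partially Linear Reduced-rank Regression: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Li and Tong conjectured that leave-one-out cross-validation consistently estimates the number $r_1$ of factors and the number $r_2$ of nonlinear indices in a partially linear reduced-rank regression. We study the version in which the coefficients and the bandwidth are all chosen by cross-validating a ridged local linear fit with a Gaussian kernel. The data are i.i.d., the errors have all moments, and the covariate density is a smooth, positive, light-tailed function times an $\alpha$-Hölder factor. The link has polynomial growth, is not a harmonic polynomial, and has smoothness $s\ge0$, where $s=0$ means only measurability. We prove that both rank estimators are strongly consistent if $(r_2+1)s+(r_2+5)\alpha>2r_2$. Under the reverse strict inequality, there is a fixed model in which $r_2$ is overestimated with probability tending to one along a subsequence. In particular, when $\alpha=2$ the link need not be continuous, whatever the ranks. A vanishing penalty restores consistency for every $\alpha>0$.

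## 1 Introduction

The Partially Linear Reduced-rank Regression (PLRR) model of Chan, Li and Tong (2004) describes a vector response by $r_1$ factors. Each factor is the sum of a linear function of the covariate and an unknown function of $r_2$ indices. Chan et al. chose the two ranks, together with the bandwidth, by leave-one-out cross-validation. On the strength of simulations they conjectured that this choice is consistent.

Leave-one-out cross-validation is inconsistent for selecting a linear model (Shao, 1993). Cheng and Tong (1992) showed that it can be consistent when the candidates are nonparametric; see also Zhang (1991), Vieu (1994) and Yao and Tong (1994). Xia et al. (2002) obtained such a result for the number of indices, using bandwidths of prescribed orders. Huang and Chiang (2017) selected the dimension, the indices and the bandwidth by a single criterion. Another line of work uses large bandwidths to smooth out irrelevant directions (Hall, Li and Racine, 2007; Moriyama, 2026).

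As far as we know, the existing consistency results all assume a smooth regression function. Their usual explanation is that a superfluous dimension slows the rate of convergence, and Yang (2007) compares general procedures under a gap in risk of this kind. For a rough link this explanation is unavailable. The errors of the correct and the overfitted model may both be dominated by the same unresolved oscillations, so that the choice depends on terms much smaller than either error.

We determine when cross-validation makes the right choice, for i.i.d. data and under Conditions 1 and 2 below. If the link has smoothness $s$ and the covariate density has smoothness $\alpha$, the dividing line is
$$(r_2+1)s+(r_2+5)\alpha=2r_2 .$$
Above the line both ranks are recovered, with an error probability smaller than any power of the sample size. Below it the method can fail. Smoothness of the design can therefore replace smoothness of the link entirely, and two derivatives suffice for every number of indices.

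In §2 we define the model and the rank estimators. The theorems are stated in §3. In §4 we exhibit the model on which cross-validation fails, and §5 lists what remains open. All proofs are in the appendices.

## 2 The Model and a Rank Selection Method

Let $(X_t,Y_t)$, $t=1,\dots,T$, be i.i.d. in $\mathbb R^n\times\mathbb R^m$, with $m$ and $n$ fixed. Put $\mu(x)=E(Y_t\mid X_t=x)$ and $\epsilon_t=Y_t-\mu(X_t)$. A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm.

Let $r_1$ be the least dimension of a subspace that contains $\mu(x)$ for almost every $x$. Let $r_2$ be the least $k$ such that $\mu$ is almost everywhere a linear function plus a function of $k$ linear indices. Then
$$Y_t=C_0\{D_0X_t+f(B_0X_t)\}+\epsilon_t, \tag{1}$$
where $C_0'C_0=I_{r_1}$, $B_0B_0'=I_{r_2}$ and $D_0B_0'=0$.

Fix $0<\delta\le1/(n+5)$. Let $\mathcal H$ be a closed subset of $[T^{-1},T^{-\delta}]$ that contains all the *dyadic* numbers $2^{-l}$ in this interval. Thus $\mathcal H$ may be a finite grid or the whole interval. For $1\le j\le m$ and $1\le k\le n$, let $\Theta_{jk}$ be the set of $\theta=(C,D,B,h)$ such that $C,D,B$ have sizes $m\times j$, $j\times n$, $k\times n$, and
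$$C'C=I_j,\qquad BB'=I_k,\qquad DB'=0,\qquad |D|\le\log T,\qquad h\in\mathcal H .$$

For $u\in\mathbb R^k$ put
$$K_i(u)=\exp\{-|BX_i-u|^2/(2h^2)\},\qquad z_i(u)=(1,(BX_i-u)'/h)'.$$
The leave-one-out local linear estimate $\hat f_{-t}(u)$ is the intercept in the coefficient matrix $\beta$ that minimizes
$$\sum_{i\ne t}K_i(u)\,|C'Y_i-DX_i-\beta'z_i(u)|^2+|\beta|^2 . \tag{2}$$
The cross-validation criterion is
$$L(\theta)=\frac1T\sum_t\big|Y_t-C\{DX_t+\hat f_{-t}(BX_t)\}\big|^2,\qquad L(j,k)=\min_{\theta\in\Theta_{jk}}L(\theta), \tag{3}$$
and $(\hat r_1,\hat r_2)$ is a minimizer of $L(j,k)$.

This is criterion (6) of Chan et al., with three differences in implementation.

1. We normalize $B$ and $C$ by orthonormality.
2. The ridge term in (2) keeps the fit defined where the data are sparse, so no trimming is needed.
3. We choose $C$, $D$ and $B$ by (3) itself, in the manner of Härdle, Hall and Ichimura (1993). Chan et al. insert the output of a separate iterative scheme; see Remark 3 below.

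## 3 Asymptotic Properties of the Rank Estimators

For $0<s\le1$, the $C^s$ norm is the supremum norm plus the Hölder constant of order $s$. For $1<s\le2$, it is the supremum norm plus the $C^{s-1}$ norm of the gradient. For $s=0$ it is the supremum norm, with no continuity required.

### 3.1 Consistency

**Condition 1:**

(i) $X_t$ has density $g=pe^{-V}$ on $\mathbb R^n$. The function $V$ is infinitely differentiable, $V$ and each of its derivatives grow at most polynomially, and $\liminf_{|x|\to\infty}V(x)/|x|>0$.

(ii) The factor $p$ is bounded away from zero and has finite $C^\alpha$ norm, for some $0<\alpha\le2$.

(iii) The eigenvalues of $\mathrm{Cov}(\epsilon_t\mid X_t)$ are bounded away from zero, and $E(|\epsilon_t|^\nu\mid X_t)$ is bounded for each $\nu\ge1$.

**Condition 2:**

(i) The link $f$ is measurable. For some $0\le s\le2$, its $C^s$ norm on a ball about the origin grows at most polynomially with the radius.

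(ii) Some component of $f$ is not almost everywhere equal to a harmonic polynomial.

Condition 1(i)–(ii) covers nonsingular normal densities and their finite mixtures, multiplied by any factor $p$ as described. When $r_2=1$, or when $f$ grows at most linearly, Condition 2(ii) says only that $f$ is not affine.

**Theorem 3.1** *Assume Conditions 1 and 2, and suppose that*
$$(r_2+1)s+(r_2+5)\alpha>2r_2 . \tag{4}$$
*Then for every $\nu$, with probability $1-O(T^{-\nu})$,*
$$L(j,k)\ge L(r_1,r_2)+T^{\delta/2-1}\quad\text{for all }(j,k)\ne(r_1,r_2). \tag{5}$$
*In particular, almost surely $(\hat r_1,\hat r_2)=(r_1,r_2)$ for all large $T$.*

We add several remarks on the scope of the theorem.

1. For $s=0$, (4) reads $\alpha>2r_2/(r_2+5)$. This holds for every $r_2$ if $\alpha=2$, and for $r_2\le4$ if $\alpha=1$. In these cases threshold links and nowhere continuous links are allowed, and no rate of convergence for $\hat f$ is assumed.

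2. If $s\ge2r_2/(r_2+1)$, and in particular if $s=2$, any $\alpha>0$ suffices.

3. By (5), consistency persists if arbitrary elements of $\Theta_{jk}$ are used at the wrong ranks, provided that the fit at the true ranks comes within $O_P(1/T)$ of the minimum.

4. All the results and proofs also apply when $D$ is fixed at zero and $r_2$ is the least number of indices through which $\mu$ depends on $x$. This is the model of Li and Chan (2001). For $m=1$ it is the multiple-index model of Xia et al. (2002).

### 3.2 Sharpness of the Condition

**Theorem 3.2** *Let $1\le r_1\le m$, $1\le r_2<n$, $s\ge0$ and $\alpha>0$, and suppose that*
$$(r_2+1)s+(r_2+5)\alpha<2r_2 . \tag{6}$$
*There is a distribution with ranks $(r_1,r_2)$, a continuous link and independent standard normal errors, satisfying Conditions 1 and 2, for which*
$$\limsup_{T\to\infty}P(\hat r_2>r_2)=1 .$$

The distribution in Theorem 3.2 does not change with $T$. The next result shows that the ranks remain estimable in the region (6).

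**Theorem 3.3** *Assume Conditions 1 and 2, but not (4). Then almost surely, for all large $T$, the unique minimizer of $L(j,k)+k/\log T$ is $(r_1,r_2)$.*

## 4 A Model for Which Cross-validation Fails

From now on write $r=r_2$. Let $\lambda_1=1/2$ and $\lambda_{i+1}=\exp(-1/\lambda_i)$, and put $u=(x_1,\dots,x_r)'$. Let $e^{-V}$ be the standard normal density, let the errors be independent $N(0,I_m)$, and set
$$p(x)=1+\kappa\sin(x_{r+1})\sum_{i\ge1}2^{-i}\lambda_i^\alpha\cos(x_1/\lambda_i), \tag{7}$$
$$\mu(x)=\Big(|u|^2+\sum_{i\ge1}2^{-i}\lambda_i^s\cos(x_1/\lambda_i),\ |u|^4,\dots,|u|^{2r_1},0,\dots,0\Big)' . \tag{8}$$
Here $0<\kappa\le1/2$ is a small constant. The density integrates to one because the sine is odd. The growth of $\mu$ at infinity shows that its ranks are $(r_1,r)$ and that it is not harmonic. Conditions 1 and 2 hold.

Correlated perturbations of a regression function and a design appear in the lower bounds of Robins et al. (2009). Ritov and Bickel (1990) superposed widely separated scales to obtain a single unfavorable distribution.

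The example also explains the threshold, heuristically. A smoother in $r$ dimensions cannot afford to resolve an oscillation of amplitude $\lambda^s$ whose wavelength $\lambda$ is just below $T^{-1/(2s+r)}$. Multiplied by the matching oscillation in (7), it leaves a slowly varying term proportional to $\lambda^{s+\alpha}\sin(x_{r+1})$, which looks like a further nonlinear index. Fitting this term gains about $T^{-2(s+\alpha)/(2s+r)}$, while a local linear fit in $r+1$ dimensions costs about $T^{-4/(r+5)}$. The gain is of larger order exactly under (6). Theorem 3.1 shows that no other mechanism causes failure above the line.

## 5 Conclusion

For the fully cross-validated fit (3), under Conditions 1 and 2, the conjecture of Chan et al. holds above an explicit line in the $(s,\alpha)$ plane and fails below it. We have not treated the line itself, harmonic polynomial links, or compactly supported covariates. The proofs use independence of the observations, so they do not cover lagged responses. It also remains open whether the iterative scheme of Chan et al. reaches the accuracy required in Remark 3.

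## A Identifiability of the Ranks

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(g)$. A subscript $T$ denotes their sample versions, and $\Delta$ is the Laplacian.

**Lemma A.1** *There is $c_0>0$ with the following property. Let $\bar\mu(x)=Ax+\psi(x)$ be smooth, with values in a subspace of dimension $j$, where $\psi$ depends on $x$ only through $k$ indices $Bx$. If $\|\mu-\bar\mu\|\le c_0$, then $j\ge r_1$, $k\ge r$, $\|\psi\|\ge c_0$ and $\|\Delta\psi\|\ge c_0$.*

*Proof:* Put $e=\mu-\bar\mu$. Since $g$ is positive and continuous, integration against a fixed test function is a bounded functional on $L^2(g)$.

If $j<r_1$, some unit vector $y$ in the column space of $C_0$ has $y'\bar\mu=0$. Then $\|e\|\ge\|y'\mu\|$, which is bounded below by the minimality of $r_1$.

Consider the linear map $(y,b)\mapsto\partial_y\mu-b$, where $y$ is in the row space of $B_0$, $b\in\mathbb R^m$, and the derivative is distributional. This map is injective. Otherwise $f$ minus a linear function would be invariant in some direction, contrary to the minimality of $r$. Hence $|y|+|b|$ is bounded by the largest absolute value of $\partial_y\mu-b$ on finitely many fixed test functions. If $k<r$, take a unit $y$ with $By=0$, and $b=Ay$. Then $\partial_y\mu-b=\partial_ye$, so $\|e\|$ is bounded below.

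By Weyl's lemma and Liouville's theorem, Condition 2 gives $\Delta\mu\ne0$. Choose a test function $\phi$ with $\int\mu'\Delta\phi=1$. If $\|e\|$ is small, then
$$\int\psi'\Delta\phi=\int(\Delta\psi)'\phi=1-\int e'\Delta\phi\ge\tfrac12 .$$
This bounds both $\|\psi\|$ and $\|\Delta\psi\|$ from below. □

## B Some Bounds for the Smoother and the Criterion

### Conventions

Let $\eta>0$ be a small number, to be fixed last. Positive constants $c$ and $M$ do not depend on $T$, $\theta$ or $\eta$.

A quantity is *negligible* if it is $O(T^{-\nu})$ for every $\nu$. An event is *overwhelming* if its complement has negligible probability. We write $a\lesssim b$ if, for large $T$, $a\le T^{M\eta}b$ up to a negligible term, on an overwhelming event when the quantities are random. We write $\tilde O(b)$ for a term of size $\lesssim b$, and $a\ll b$ if $a\lesssim T^{-c}b$. All bounds are uniform in $\theta$. Only finitely many of them are combined, so for small $\eta$ a term $\ll b$ can be absorbed in a term $\gtrsim b$.

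The random variables below have all their moments bounded by powers of $T$. Hence a bound $\lesssim$ by a nonrandom quantity passes to their $L^\nu$ norms.

A function $\zeta$, which may depend on $T$ and $\theta$, is *tame* if $|\zeta(x)|\le T^M(1+|x|)^M$. It is *$h$-smooth* if
$$|\nabla^l\zeta(x)|\le M_l\,h^{-l}T^M(1+|x|)^M\quad\text{for all }l\ge0,$$
with $M$ free of $l$. For tame functions we write $\zeta_1\sim_h\zeta_2$ if $\langle\zeta_1-\zeta_2,\zeta\rangle$ is negligible, uniformly over $h$-smooth $\zeta$ with any given constants. This relation persists when $h$ is increased.

Put $R=(\log T)^2$ and $\alpha_1=\min(\alpha,1)$. The region $|x|>R$ contributes negligibly to the norm of a tame function. On an overwhelming event, $|X_t|\le R$ and $|Y_t|\lesssim1$ for all $t$.

Let $g_B$ be the density of $BX$; it is uniformly bounded. For $|x|,|u|\le3R$ and $|y|\le T^{-\delta/2}$,
$$|g(x+y)/g(x)-1|\lesssim|y|^{\alpha_1},\qquad |g_B(u+y)/g_B(u)-1|\lesssim|y|^{\alpha_1}. \tag{B.1}$$
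The first bound follows from Condition 1, on any ball whose radius is a power of $\log T$. For the second, note that $g_B(u)\ge\exp\{-(\log T)^M\}$ for some $M\ge1$. The part of the integral defining $g_B(u)$ or $g_B(u+y)$ with $|x|>(\log T)^{M+1}$ is therefore relatively negligible, and the first bound applies to the rest. The same argument shows that each conditional moment of $|X|$ given $BX=u$ is $\lesssim1$.

By (B.1) and Minkowski's inequality, convolution with a fixed Schwartz kernel, rescaled to width $\lambda\le T^{-\delta}$, maps a tame $\zeta$ to a function of norm $\lesssim\|\zeta\|$.

Let $G_\lambda$ be convolution with the $N(0,\lambda^2I_n)$ density. Let $Q_\lambda$ be the convolution with Fourier multiplier $\chi(\lambda\xi)$, where $\chi$ is smooth and radial, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. A compactly supported multiplier can be divided by the Gaussian one. Hence, for tame $\zeta$ and $\lambda\le T^{-\delta}$,
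$$\|Q_\lambda\zeta\|+\|Q_{\lambda/2}\zeta\|+\lambda^2\|\nabla^2Q_\lambda\zeta\|\lesssim\|G_\lambda\zeta\|\lesssim\|\zeta\| . \tag{B.2}$$
If $\nabla^2\zeta$ is also tame, Taylor's formula gives
$$\|\zeta-G_\lambda\zeta\|\lesssim\lambda^2\|\nabla^2\zeta\| . \tag{B.3}$$

All moments of positive order of the kernel of $Q_\ell$ vanish. So if $\zeta$ is $h$-smooth and $\ell\le hT^{-\eta}$, then $\zeta-Q_\ell\zeta$ is bounded by a negligible multiple of a polynomial. This applies in particular to $G_h$ of a tame function.

### The population smoother

Let $\iota$ denote the first coordinate vector, and put $\Omega(u)=E\{K_1(u)z_1(u)z_1(u)'\}$. Define
$$S\zeta(x)=E\{\iota'\Omega(u)^{-1}z_1(u)K_1(u)\,\zeta(X_1)\},\qquad u=Bx,$$
for $|u|\le2R$, and $S\zeta(x)=0$ otherwise.

**Lemma B.1** *Let $\zeta$ be tame.*

*(i) $\|S\zeta\|\lesssim\|\zeta\|$ and $\sup|S\zeta|\le(1+o(1))\sup|\zeta|$. If $\zeta\sim_h0$, then $\|S\zeta\|$ is negligible.*

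*(ii) If $\zeta$ depends only on $Bx$, then $\|(S-G_h)\zeta\|\lesssim h^{\alpha_1}\|\zeta\|$. If in addition $\nabla^2\zeta$ is tame, then $\|(S-G_h)\zeta\|\lesssim h^{2+\alpha_1}\|\nabla^2\zeta\|$.*

*(iii) If $\zeta$ is $h$-smooth, then $h^2\|\Delta\zeta\|\lesssim\|\zeta-G_h\zeta\|$ and $\|\nabla^2\zeta\|\lesssim\|\Delta\zeta\|+\|\zeta\|$.*

*Proof:* Substitute $BX_1=u+hy$. The range $|y|>T^\eta$ is negligible even after division by $h^kg_B(u)$. By (B.1),
$$\Omega(u)=(2\pi)^{k/2}h^kg_B(u)\{I+\tilde O(h^{\alpha_1})\}. \tag{B.4}$$
Hence $S\zeta$ integrates $E\{\zeta(X)\mid BX=u+hy\}$ against a kernel which, for $|y|\le T^\eta$, is the standard normal density times $1+\tilde O(h^{\alpha_1})$. With Minkowski's inequality and (B.1), this gives the two bounds in (i) and the first bound in (ii). Both $S$ and $G_h$ reproduce affine functions of $Bx$ on $|Bx|\le2R$. Subtracting the tangent plane and using the integral form of the remainder gives the second bound in (ii).

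For any fixed $\nu$, at points where $g_B(u)\ge T^{-\nu}$, the value of $S\zeta$ is the inner product of $\zeta$ with an $h$-smooth function. The other points have probability $\lesssim T^{-\nu}$, and $S\zeta$ is tame. This proves the last claim in (i).

For (iii), put $\zeta_1=\zeta-G_h\zeta$. With $y=h^2|\xi|^2/2$ we have
$$y=\{y+y/(e^y-1)\}(1-e^{-y}),$$
and $y/(e^y-1)$ is a Schwartz function of $h\xi$. Thus $h^2\|\Delta\zeta\|\lesssim h^2\|\Delta\zeta_1\|+\|\zeta_1\|$. Since $\zeta_1$ is $h$-smooth, we may replace it by $Q_{hT^{-\eta}}\zeta_1$, and (B.2) gives $h^2\|\Delta\zeta_1\|\lesssim\|\zeta_1\|$.

Finally, the derivatives of $V$ are $\lesssim1$ on $|x|\le R$, and $g$ is comparable to $e^{-V}$. Integration by parts against $e^{-V}$ gives $\|\nabla\zeta\|^2\lesssim\|\zeta\|(\|\Delta\zeta\|+\|\nabla\zeta\|)$, so $\|\nabla\zeta\|\lesssim\|\Delta\zeta\|+\|\zeta\|$. The Hessian and the Laplacian of $e^{-V/2}\zeta$ have the same $L^2(dx)$ norm. Expanding both by the product rule proves the last bound. □

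The next lemma identifies what a smooth function can detect of the high frequencies of $\mu$. It uses a standard Littlewood–Paley splitting. For dyadic $\ell$ put
$$\mu_\lambda=(Q_{\lambda/2}-Q_\lambda)\mu,\qquad \pi_\ell=\frac1p\sum_{\lambda\le\ell}\mu_\lambda\,(p-Q_{4\lambda}p),$$
where sums over $\lambda$ are dyadic.

**Lemma B.2** *We have $\|\mu_\lambda\|\le M\lambda^s$ and $\|\pi_\ell\|\le M\sum_{\lambda\le\ell}\lambda^\alpha\|\mu_\lambda\|$. If $\ell\le hT^{-\eta}$, then $\mu-Q_\ell\mu\sim_h\pi_\ell$.*

*Proof:* Conditions 1 and 2 give $|\mu_\lambda(x)|\le M\lambda^s(1+|x|)^M$ and $\sup|p-Q_{4\lambda}p|\le M\lambda^\alpha$. This proves the two bounds and shows that $\pi_\ell$ is tame. Since $Q_\lambda\mu\to\mu$ in $L^2(g)$ as $\lambda\to0$,
$$\langle\mu-Q_\ell\mu-\pi_\ell,\zeta\rangle=\sum_{\lambda\le\ell}\int(Q_{4\lambda}p)\,\mu_\lambda'\zeta\,e^{-V}dx .$$
The Fourier transform of $(Q_{4\lambda}p)\mu_\lambda$ is supported in $1/(2\lambda)\le|\xi|\le5/\lambda$. For each $l$, this product is therefore $\lambda^{2l}\Delta^l$ of a function with the same polynomial bound, up to a constant depending on $l$. For $h$-smooth $\zeta$, integration by parts bounds the summand by $M_lT^M(\lambda/h)^{2l}$. Sum over $\lambda$ and take $l$ large. □

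### The sample criterion

For a nonrandom $\theta\in\Theta_{jk}$ put $P=CC'$, $A=CD$, $Z_i=PY_i-AX_i$, and
$$\psi(x)=E\{C\hat f_{-t}(Bx)\},\qquad \bar\mu(x)=Ax+\psi(x),\qquad e=\mu-\bar\mu,\qquad v=\frac1{1+Th^k}.$$
Thus $e$ is the exact bias of the fit, with its sign reversed. Note that $v\ge T^{\delta-1}/2$.

We can write $C\hat f_{-t}(BX_t)=\sum_is_{ti}Z_i$. The matrix $\hat S=(s_{ti})$ depends only on the covariates and has zero diagonal. Put $\omega=T^{-1}\sum_{t,i}s_{ti}^2$.

**Lemma B.3** *The function $\psi$ is $h$-smooth, $|\psi|\lesssim1$, and*
$$\|\psi-S(P\mu-Ax)\|\lesssim\sqrt v . \tag{B.5}$$
*The operator norm of $\hat S$ is $\lesssim1$. If $\|e\|\le c_0$, then $v\gtrsim1/(Th^k)$ and $\omega\gtrsim v$.*

*Proof:* Put $N(u)=1+Th^kg_B(u)$ and $N_t=N(BX_t)$. Integration over $|u|\le R$ gives $E(1/N_t)\lesssim v$, and Bernstein's inequality then gives $\sum_t1/N_t\lesssim Tv$. By (B.1), $N$ changes by a bounded factor over distances up to $hT^\eta$. At larger distances the kernel is negligible.

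Consider a sum over $i$ of $K_i(u)$ times a polynomial in $z_i(u)$ and $Z_i$. By truncation and Bernstein's inequality, it is $\lesssim N(u)$, even with absolute values, and it differs from its mean by $\tilde O(N(u)^{1/2})$. For $|u|>2R$ such sums and their means are negligible.

With sums over $i\ne t$, let
$$\hat H=I+\sum K_iz_iz_i',\qquad \hat\beta=\hat H^{-1}\sum K_iz_iZ_i',\qquad H=E\hat H,\qquad \beta=H^{-1}E\sum K_iz_iZ_i' .$$
Then $C\hat f_{-t}=\hat\beta'\iota$. By (B.4), $H\ge cNI$. Use $|\hat H-H|\lesssim N^{1/2}$ when $N$ exceeds a suitable $T^{M\eta}$, and $\hat H\ge I$ otherwise. This yields
$$|\hat H^{-1}|\lesssim N^{-1},\quad|\hat H^{-1}-H^{-1}|\lesssim N^{-3/2},\quad|\beta|\lesssim1,\quad|\hat\beta-\beta|\lesssim N^{-1/2}. \tag{B.6}$$
These bounds remain true if one further observation is deleted.

Taking expectations gives $|\psi-\beta'\iota|\lesssim N^{-1/2}$. Since $H=I+(T-1)\Omega$, the vector $\beta'\iota$ differs from $S(P\mu-Ax)$ by $\tilde O(1/N)$ on $|u|\le2R$. This proves (B.5) and $|\psi|\lesssim1$.

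Applying $h\nabla_u$ to a kernel sum gives another sum of the same form. Each derivative $h^l\nabla^l\hat\beta$ is thus a sum of products with as many factors $\hat H^{-1}$ as kernel sums, so it is $\lesssim1$. This holds for every $\eta$, so its expectation is at most $M_lT$. Hence $\psi$ is $h$-smooth. The same is true of $\beta(Bx)$ and $H(Bx)^{-1}$.

By (B.6), $|s_{ti}|\lesssim K_i(BX_t)|z_i(BX_t)|/N_t$. The absolute row and column sums of $\hat S$ are therefore $\lesssim1$, and so is its operator norm.

Now let $\|e\|\le c_0$. From $\hat H\ge I$ we get $|\psi|\lesssim Th^k$, while Lemma A.1 gives $\|\psi\|\ge c_0$. Hence $Th^k\gtrsim1$ and $v\gtrsim1/(Th^k)$.

It follows that the expected number of $t$ for which $BX_t$ has a neighbor $BX_i$ within distance $h$ is $\gtrsim T$. By packing, one point is the sole neighbor of a bounded number of points. The bounded differences inequality then shows that the number itself is $\gtrsim T$. For such a $t$, the inequality $\hat H\ge I+K_iz_iz_i'$ gives
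$$\sum_ls_{tl}=1-\iota'\hat H^{-1}\iota\ge\frac{K_i}{1+K_i|z_i|^2}\ge\frac15 .$$
All but $\tilde O(1/v)$ entries of the row are negligible. By the Cauchy–Schwarz inequality, $\sum_ls_{tl}^2\gtrsim v$. Hence $\omega\gtrsim v$. □

We use two published moment inequalities, each for $\nu\ge2$.

* For independent centered variables with bounded moments of order $2\nu$, the $L^\nu$ norm of a linear form, or of a centered quadratic form, is at most a constant times the Euclidean norm of its coefficients (Whittle, 1960).
* Let $\Gamma$ be a function of independent variables, and let $\Gamma^{(i)}$ be obtained by resampling the $i$th variable. Then $E|\Gamma-E\Gamma|^\nu\le M_\nu E\{\sum_i(\Gamma-\Gamma^{(i)})^2\}^{\nu/2}$ (Boucheron et al., 2005, Theorem 2).

Let $P_1\neq0$ be a nonrandom orthogonal projector, and let $d_t=b_t+\sum_is_{ti}P_1\epsilon_i$, where the $b_t$ depend only on the covariates. Put $W=E(\|d\|_T^2\mid X_1,\dots,X_T)$. By Condition 1(iii), $W$ is comparable to $\|b\|_T^2+\omega$. Since $s_{tt}=0$, the conditional mean of $\langle\epsilon,d\rangle_T$ is zero. Apply Whittle's inequalities conditionally, one coordinate at a time in an orthonormal basis adapted to $P_1$, and use the bound on the norm of $\hat S$. This gives
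$$\|d\|_T^2-2\langle\epsilon,d\rangle_T=W+\tilde O\big(\sqrt{W/T}\big),\qquad W\ge c\,\omega . \tag{B.7}$$

**Lemma B.4** *Suppose that $e\sim_h\tilde e$; the choice $\tilde e=e$ is allowed. Then*
$$L(\theta)=\|\epsilon+e\|_T^2+W+\tilde O\big\{(\|\tilde e\|+\sqrt v)/\sqrt T\big\},$$
*where $0\le W\lesssim v$. If $\|e\|\le c_0$, then $W\gtrsim v$.*

*Proof:* Put $d_t=C\hat f_{-t}(BX_t)-\psi(X_t)$. Then
$$L(\theta)=\|\epsilon+e\|_T^2+\{\|d\|_T^2-2\langle\epsilon,d\rangle_T\}-2\Gamma/T,\qquad\Gamma=\sum_te(X_t)'d_t .$$
By (B.6), $|d_t|\lesssim N_t^{-1/2}$, so $\|d\|_T^2\lesssim v$. Formula (B.7) and Lemma B.3 therefore handle the term in braces and give the bounds on $W$.

By the definition of $\psi$, $E\Gamma=0$. Let $\Gamma_i$ be the sum obtained by deleting observation $i$ throughout, with $\psi$ unchanged. Restoring this observation changes $\hat\beta$ by $\hat H^{-1}K_iz_i(Z_i-\hat\beta_{-i}'z_i)'$, where $\hat\beta_{-i}$ is computed without it. Replace $\hat H$ and $\hat\beta_{-i}$ by $H$ and $\beta$. By (B.6), the total error over $t$ is $\tilde O(N_i\cdot N_i^{-3/2})$. Including the term $t=i$, we obtain
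$$\Gamma-\Gamma_i=\sum_{t\ne i}e(X_t)'\zeta_i(X_t)+\tilde O(N_i^{-1/2}),$$
where $\zeta_i(x)=\iota'H^{-1}z_iK_i\,(Z_i-\beta'z_i)$, evaluated at $u=Bx$.

Given observation $i$, the function $\zeta_i$ is nonrandom and $h$-smooth, and $|\zeta_i(x)|\lesssim K_i(Bx)/N_i$. By Bernstein's inequality, the last sum equals $(T-1)\langle e,\zeta_i\rangle+\tilde O(N_i^{-1/2})$.

We have $T|\langle e,\zeta_i\rangle|\lesssim1$, because $|e|\lesssim1$ on $|x|\le R$. We may also replace $e$ by $\tilde e$ and apply the Cauchy–Schwarz inequality:
$$T^2\langle e,\zeta_i\rangle^2\lesssim w_i:=\frac T{N_i}\int K_i(Bx)|\tilde e(x)|^2g(x)\,dx .$$
Here $w_i$ depends only on $X_i$, and Fubini's theorem gives $Ew_i\lesssim\|\tilde e\|^2$. Thus
$$(\Gamma-\Gamma_i)^2\lesssim1/N_i+\min(w_i,1).$$
The same bound holds for $(\Gamma^{(i)}-\Gamma_i)^2$, with the resampled covariate. By Bernstein's inequality, $\sum_i(\Gamma-\Gamma^{(i)})^2\lesssim T(v+\|\tilde e\|^2)$. The inequality of Boucheron et al. and Markov's inequality now give $|\Gamma|\lesssim\sqrt T(\sqrt v+\|\tilde e\|)$. □

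Lastly, let $e^*$ belong to another parameter value, or let $e^*=0$. The summands $(e-e^*)'(2\epsilon+e+e^*)$ are $\lesssim1$ and have variance $\lesssim\|e-e^*\|^2$. Hence
$$\|\epsilon+e\|_T^2-\|\epsilon+e^*\|_T^2=\|e\|^2-\|e^*\|^2+\tilde O\big(\|e-e^*\|/\sqrt T+1/T\big). \tag{B.8}$$

## C Proofs of Theorems 3.1 to 3.3

Put $\gamma=T^{-4/(r+5)}$ and $F(x)=C_0f(B_0x)$.

### Proof of Theorem 3.1

Since $\hat H\ge I$ and $h\ge1/T$, the function $L$ is Lipschitz in $\theta$ with constant $T^M$ on an overwhelming event. Each $\Theta_{jk}$ has a $T^{-M-2}$-net with polynomially many points. Also $v\ge T^{\delta-1}/2$. By a union bound, it therefore suffices to find, for each nonrandom $\theta$ with wrong ranks, a nonrandom $\theta^*\in\Theta_{r_1r}$ such that
$$L(\theta)-L(\theta^*)\gtrsim v .$$
The almost sure statement then follows from the Borel–Cantelli lemma. Stars mark quantities that belong to $\theta^*$. By Lemma A.1, three cases exhaust the possibilities.

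**Case 1: $\|e\|>c_0$.** Lemma B.4 and (B.8) give $L(\theta)\ge\|\epsilon\|_T^2+c_0^2-o(1)$. Take $\theta^*=(C_0,D_0,B_0,h^*)$, with $h^*$ the largest dyadic number in $\mathcal H$. By (B.5) and Lemma B.1(ii),
$$\|e^*\|\le\|F-G_{h^*}F\|+o(1)\to0 .$$
Hence $L(\theta^*)\le\|\epsilon\|_T^2+o(1)$, and the difference is at least $c_0^2/2$.

**Case 2: $\|e\|\le c_0$, $k=r$ and $j>r_1$.** The column space of $C$ contains a subspace of dimension $j-r_1$ orthogonal to the columns of $C_0$. Let $P_1$ project onto this subspace. Let $\theta^*$ have the same $B$ and $h$ as $\theta$, with $P^*=P-P_1$ and $A^*=P^*A$.

The fitted values of $\theta^*$ are those of $\theta$ multiplied by $P^*$. Since $P_1Y_t=P_1\epsilon_t$,
$$L(\theta)-L(\theta^*)=\|d\|_T^2-2\langle\epsilon,d\rangle_T,\qquad d_t=P_1AX_t+\sum_is_{ti}P_1(\epsilon_i-AX_i).$$
By (B.7) and Lemma B.3, this is $\gtrsim v$.

**Case 3: $\|e\|\le c_0$ and $k>r$.** We take $\theta^*=(C_0,D_0,B_0,h^*)$, with a bandwidth $h^*$ tailored to $\theta$.

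*Step 1: choice of $h^*$.* The rule resembles that of Lepski (1990), although here it is only a device in the proof. Put
$$\sigma=\min\Big\{\frac{s+\alpha}{2s+r},\frac12\Big\}.$$
Condition (4) is equivalent to $\sigma>2/(r+5)$. Fix $a>0$ such that
$$(r+2)a<\delta,\qquad a<\sigma-2/(r+5),$$
and take $\eta<a$.

Put $b=\sqrt v+h^2$ and $J(\lambda)=\|G_\lambda e\|$. Lemma B.3 gives $v\gtrsim1/(Th^{r+1})$, so $b^2\gtrsim\gamma$. Call a dyadic $\lambda\le hT^{-a}$ *affordable* if
$$\frac{T^a}{T\lambda^r}\le\{b+J(\lambda)\}^2 .$$
The largest dyadic $\lambda\le hT^{-a}$ is affordable, because the left side is then $\lesssim T^{(r+1)a}hv\ll v$. Since $b+J(\lambda)\lesssim1$, every affordable $\lambda$ is at least $T^{-1/r}$.

Let $h^*$ be the smallest affordable number, so that $h^*\in\mathcal H$. Write $J=J(h^*)$ and $\Lambda=b+J$. Then
$$v^*\le T^{-a}\Lambda^2,\qquad J(\lambda)^2\le\frac{T^a}{T\lambda^r}\le\Big(\frac{h^*}\lambda\Big)^r\Lambda^2\quad\text{for dyadic }\lambda<h^* . \tag{C.1}$$

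The function $\bar\mu$ is $h$-smooth. For $\lambda\le h^*$, therefore, $\mu_\lambda$ differs negligibly from $(Q_{\lambda/2}-Q_\lambda)e$, and (B.2) gives $\|\mu_\lambda\|\lesssim J(\lambda)$. By Lemma B.2 and (C.1), for every dyadic $\ell<h^*$,
$$\|\pi_\ell\|\lesssim T^{a/2}\sum_{\lambda\le1}\lambda^\alpha\min\{\lambda^s,(T\lambda^r)^{-1/2}\}\lesssim T^{a/2-\sigma}\ll b . \tag{C.2}$$
The middle bound is obtained by splitting the sum at $\lambda=T^{-1/(2s+r)}$.

*Step 2: the curvature of the overfitted mean.* We claim that
$$h^2+h^2\|\nabla^2\psi\|\lesssim J+\sqrt v,\qquad\text{and hence}\qquad\Lambda^2\lesssim J^2+v . \tag{C.3}$$

Lemma B.2 gives $e\sim_hQ_{h^*/2}e+\pi_{h^*/2}$. By Lemma B.1(i), (B.2) and (C.2), $\|SPe\|\lesssim J+T^{-c}b$. Since $Pe=P\mu-Ax-\psi$, it follows from (B.5) that
$$\|\psi-S\psi\|\lesssim J+\sqrt v+T^{-c}h^2 .$$

Lemma A.1 gives $\|\Delta\psi\|\ge c_0$, and $\|\psi\|\lesssim1$. Hence Lemma B.1(iii) gives $\|\nabla^2\psi\|\lesssim\|\Delta\psi\|$. By Lemma B.1(ii) and (iii),
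$$h^2\|\Delta\psi\|\lesssim\|\psi-G_h\psi\|\lesssim J+\sqrt v+T^{-c}h^2+h^{2+\alpha_1}\|\Delta\psi\| .$$
The last two terms are $\ll h^2\|\Delta\psi\|$ and can be absorbed. This proves (C.3).

*Step 3: comparison of the biases.* Write $G=G_{h^*}$. Let $\ell$ be the largest dyadic number not exceeding $h^*T^{-\eta}$, and put $q=Q_\ell e$. By (B.2), (C.1) and Lemma B.2,
$$\|q\|+h^{*2}\|\nabla^2q\|\lesssim\Lambda,\qquad e\sim_{h^*}q+\pi_\ell . \tag{C.4}$$
Also $Ge-Gq$ is negligible.

The function $w=e-e^*=\bar\mu^*-\bar\mu$ is $h^*$-smooth. Apply (B.5) to $\theta^*$, and recall that $G$ preserves linear functions. Up to a term of norm $\lesssim\sqrt{v^*}\ll\Lambda$,
$$w=Ge+(G\psi-\psi)+(S^*-G)Q_\ell F+(S^*-G)(\mu-Q_\ell\mu).$$
Each of the last three terms has norm $\ll\Lambda$:

* By (B.3) and (C.3), $\|G\psi-\psi\|\lesssim(h^*/h)^2\Lambda\le T^{-2a}\Lambda$.
* The function $Q_\ell F$ depends only on $B_0x$, and $\nabla^2Q_\ell F=\nabla^2q+Q_\ell\nabla^2\psi$. By Lemma B.1(ii), (C.3) and (C.4), $\|(S^*-G)Q_\ell F\|\lesssim(h^*)^{\alpha_1}\Lambda$.
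* The function $G(\mu-Q_\ell\mu)$ is negligible. By Lemmas B.1(i) and B.2, $\|S^*(\mu-Q_\ell\mu)\|\lesssim\|\pi_\ell\|\ll\Lambda$.

Therefore $\|w-Gq\|\ll\Lambda$ and $\|w\|\lesssim\Lambda$. Using (C.2) and (C.4),
$$\|e\|^2-\|e^*\|^2=2\langle e,w\rangle-\|w\|^2=2\langle q,Gq\rangle-\|Gq\|^2+\tilde O(T^{-c}\Lambda^2).$$

By (B.1), the $L^2(dx)$ distance between $\sqrt g\,Gq$ and $G(\sqrt g\,q)$ is $\lesssim(h^*)^{\alpha_1}\|q\|$. The multiplier of $G$ lies in $[0,1]$. Plancherel's theorem thus gives $\langle q,Gq\rangle\ge\|Gq\|^2-\tilde O(T^{-c}\Lambda^2)$. We conclude that
$$\|e\|^2-\|e^*\|^2\ge J^2-\tilde O(T^{-c}\Lambda^2). \tag{C.5}$$

*Step 4: comparison of the criteria.* Apply Lemma B.4 to $\theta$ with $\tilde e=q+\pi_\ell$, and to $\theta^*$ with $\tilde e^*=q+\pi_\ell-w$. Both functions have norm $\lesssim\Lambda$. Since $\Lambda\gtrsim\sqrt\gamma\ge T^{-1/3}$, we have $\Lambda/\sqrt T\ll\Lambda^2$. Also $W^*\lesssim v^*\ll\Lambda^2$. Together with (B.8) and (C.5), this gives
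$$L(\theta)-L(\theta^*)\ge J^2+W-\tilde O(T^{-c}\Lambda^2). \tag{C.6}$$
By Lemma B.4 and (C.3), $J^2+W\gtrsim\Lambda^2$. Hence the difference is $\gtrsim\Lambda^2\ge v$. □

### Proof of Theorem 3.2

We use the model (7)–(8). By (6), $s<2$, and there is $a>0$ such that
$$\frac{(1+a)(s+\alpha)}{2s+r}<\frac2{r+5}.$$
Let $\lambda=\lambda_i$ and $T=\lfloor\lambda^{-(2s+r)/(1+a)}\rfloor$, and let $i\to\infty$. Then $2^i$ and $1/\lambda_{i-1}$ are $O(\log T)$.

Write $\mu=\mu^0+\mu^1$, where $\mu^1$ collects the terms of the series in (8) with index at least $i$. The function $\mu^0$ is $h$-smooth for every $h\in\mathcal H$, and $\|\nabla^2\mu^0\|\lesssim1$. Also $|\mu^1|\le2^{1-i}\lambda^s$. Put
$$\tau=\frac\kappa2\sum_{l\ge i}4^{-l}\lambda_l^{s+\alpha},\qquad\rho(x)=\tau\sin(x_{r+1})\,\iota,\qquad\pi=\rho/p .$$
Then $\sqrt\gamma\ll\tau\le\lambda^s$ and $|\pi-\rho|\le2\kappa\tau$.

Multiplying the two series shows that $p\mu^1-\rho$ is an absolutely convergent sum of terms that oscillate in $x_1$ with frequency at least $1/(2\lambda)$. Integration by parts gives $\mu^1\sim_h\pi$ whenever $h\ge\lambda T^\eta$. For such $h$, the function $\mu^0-\bar\mu$ is $h$-smooth, and so
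$$e\sim_h\tilde e:=\mu^0+\pi-\bar\mu,\qquad\|e\|^2=\|\tilde e\|^2+\|\mu^1\|^2-\|\pi\|^2 \tag{C.7}$$
up to a negligible term.

*A fit with $r+1$ indices.* Let $\theta^*$ have $C=C_0$, $D=0$ and $B=(I_{r+1},0)$. Let $h^*$ be the largest dyadic number not exceeding $T^{-1/(r+5)}$. Then $h^*\ge\lambda T^\eta$ and $v^*\lesssim\gamma$. By (B.5) and Lemma B.1(i), up to a term of norm $\lesssim\sqrt\gamma$,
$$\tilde e^*=(I-S^*)(\mu^0+\rho)+(I-S^*)(\pi-\rho).$$
The first term has norm $\lesssim\sqrt\gamma$, by (B.3) and Lemma B.1(ii). The second is at most $5\kappa\tau$, by the supremum bound in Lemma B.1(i). Hence $\|\tilde e^*\|\le6\kappa\tau$. By (C.7), (B.8) and Lemma B.4, the quantity $L(\theta^*)-\|\epsilon\|_T^2$ is at most $o(1)$, and it is also $\lesssim\lambda^{2s}$.

*Fits with at most $r$ indices.* By the net argument above, it suffices to show that $L(\theta)-L(\theta^*)\ge1/T$ on an overwhelming event, for each nonrandom $\theta$ with $k\le r$. If $\|e\|>c_0$, this follows as in Case 1. So suppose that $\|e\|\le c_0$. Then $k=r$ and $W\gtrsim v\gtrsim1/(Th^r)$.

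If $h<\lambda T^\eta$, then $v\gtrsim T^a\lambda^{2s}$. Lemma B.4 and (B.8) give $L(\theta)-\|\epsilon\|_T^2\gtrsim v$, which suffices.

Let $h\ge\lambda T^\eta$. Choose a unit vector $y$ in the span of the first $r+1$ coordinate vectors with $By=0$. Let $y^0$ be its projection on the first $r$ coordinates. Then
$$\partial_y(\mu^0+\rho-\bar\mu)=\partial_{y^0}\mu^0+\tau y_{r+1}\cos(x_{r+1})\,\iota-Ay .$$
The map $(y^0,t,b)\mapsto\partial_{y^0}\mu+t\cos(x_{r+1})\iota-b$ is injective: differentiation in $x_{r+1}$ forces $t=0$ in its kernel, and the proof of Lemma A.1 does the rest. Finitely many test functions therefore control $|y^0|+|t|$. Since $\mu^0\to\mu$ uniformly, they also do so with $\mu^0$ in place of $\mu$, for large $i$. Consequently
$$\|\mu^0+\rho-\bar\mu\|\ge c_1(|y^0|+\tau|y_{r+1}|)\ge c_1\tau .$$

The constant $c_1$ does not depend on $\kappa$, because $p\ge1/2$. Take $\kappa\le c_1/14$. Then $\|\tilde e\|\ge12\kappa\tau\ge2\|\tilde e^*\|$. Since $e-e^*=\tilde e-\tilde e^*$, Lemma B.4, (B.8) and (C.7) yield
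$$L(\theta)-L(\theta^*)\ge\tfrac34\|\tilde e\|^2+W-\tilde O\big\{\gamma+(\|\tilde e\|+\sqrt v)/\sqrt T\big\}\gtrsim\tau^2 .$$
Thus every fit with $k\le r$ loses to $\theta^*$, and $P(\hat r_2>r)\to1$ along these sample sizes. □

### Proof of Theorem 3.3

Cases 1 and 2 in the proof of Theorem 3.1 did not use (4). The margin in Case 1 is a constant, which exceeds the difference in penalties. In Case 2 the penalties are equal.

In Case 3, choose $a$ with $(r+2)a<\delta$ and $2a<\sigma$, and put $b=\sqrt v+h^2+T^{-a}$. Then (C.1) and (C.2) remain valid. The bounds (C.3) hold with $J+\sqrt v+T^{-a}$ in place of $J+\sqrt v$, so that $\Lambda^2\lesssim J^2+v+T^{-2a}$. The derivation of (C.6) is unchanged. It now gives
$$L(\theta)-L(\theta^*)\ge-T^{-2a}.$$
The penalty of $\theta$ exceeds that of $\theta^*$ by at least $1/\log T$. The net argument and the Borel–Cantelli lemma complete the proof. □
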